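# A Short Proof of Slow Mixing for the Non-Saturated Ising Model at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

In the non-saturated Ising model, each lattice site holds one of two kinds of tile or is empty. Neighboring sites have weight $\lambda$ if they hold like tiles, $\mu$ if they hold unlike tiles, and $1$ otherwise, where $1\le\mu<\lambda$. Greenberg and Randall proved that the Markov chain which attaches and detaches single tiles on the $n\times n$ torus needs time exponential in $n$ to mix when $\lambda/\mu>28$. We give a shorter proof, valid for $\lambda/\mu\ge 12.5$. It replaces their Peierls map by one inequality: any $k$ prescribed edges all fail to join like tiles with probability at most $(9\mu/(2\lambda))^k$. This holds because the edge weight is a polynomial in the spins with nonnegative coefficients, and the theorem then follows by counting paths. We also include a short version of their proof of rapid mixing for $\lambda\le 8/7$.

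## 1 Introduction

Local Markov chains for lattice models often converge quickly when the system is hot and very slowly when it is cold. Greenberg and Randall [5] established this contrast for a model of DNA self-assembly with two tile types, **A** and **B**, in which sites may also be empty. Two neighboring tiles contribute a weight $\lambda$ if they are alike and a weight $\mu$ if they are not, with $1\le\mu<\lambda$. Their chain $\mathcal M$ attaches or detaches one tile at a time. We prove the following forms of their two results.

**Theorem 1.** *If $\lambda\le 8/7$, then $\mathcal M$ on the $n\times n$ torus comes within total variation distance $\epsilon$ of equilibrium in $O(n^2\ln(n/\epsilon))$ steps.*

**Theorem 2.** *If $\lambda/\mu\ge 12.5$ and $0<\epsilon<1/2$ is fixed, then from the worst starting state this takes $\Omega(c^n)$ steps, for some $c>1$. If $\lambda/\mu>28$, we may take $c=2$.*

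Theorem 2 contains the main theorem of [5] (Theorem 7 there), and its proof is the point of this paper.

Slow mixing of the ordinary Ising model at low temperature goes back to Thomas [13]. Randall's method [12], presented for the Ising model in [11, Chapter 15], locates the bottleneck at configurations with a *fault line*, a long dual path of unfavorable edges. To show that such a line is unlikely, one removes it by reversing the spins on one side. Empty sites obstruct this step, since the tiles along one side of the line need not agree.

The solution in [5] enlarges the line to a connected "fat fault," repairs each region that it cuts out, and counts the preimages of the repair by encoding the fault and labeling its regions. Winding vectors on the torus are used to define the cut, and the conductance theorem completes the argument. Related fat contours for other models appear in [6]. We know of no later proof for the model with empty sites.

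Our proof keeps the idea of fault lines and crossings from [5, 12], but it never modifies a configuration. We show instead that inserting an edge multiplies the partition function by at least the average weight of an edge. This bounds the probability that *any* given set of edges is entirely unfavorable, whatever its shape. It is then enough to count ordinary paths of length $n$ in a planar square.

The ingredients are classical. Expanding into monomials with nonnegative averages is the method of Griffiths [7], and inequality (2) below is the simplest case of his correlation inequalities for spin one [8, 4]. We prove it directly. Its role resembles that of the comparison between random-cluster measures and independent percolation [9, Chapter 3]. Chayes and Machta [3] developed such representations for the Blume–Emery–Griffiths model [1], of which the present model is a special case. Our contribution is the observation that this elementary inequality can replace the whole fat fault construction.

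Sections 2 and 3 describe the model and the chain. Section 4 treats high temperature. Section 5, which is independent of Section 4, contains the entire proof of Theorem 2.

## 2 The non-saturated Ising model

Let $(V,E)$ be the $n\times n$ torus, with $V=\{1,\dots,n\}^2$ and $n\ge3$. We write $+1$ for an **A** tile, $-1$ for a **B** tile and $0$ for an empty site, so the state space is $\Omega=\{-1,0,1\}^V$. Fix $1\le\mu<\lambda$. In a configuration $\sigma$, the edge $e=uv$ has weight

$$
w_e(\sigma)=\begin{cases}\lambda&\text{if }\sigma_u\sigma_v=1,\\ \mu&\text{if }\sigma_u\sigma_v=-1,\\ 1&\text{if }\sigma_u\sigma_v=0.\end{cases}
$$

The Gibbs distribution $\pi(\sigma)$ is proportional to $\prod_{e\in E}w_e(\sigma)$. It is invariant under $\sigma\mapsto-\sigma$.

At inverse temperature $\beta$ we have $\lambda=e^{\beta J}$ and $\mu=e^{\beta J'}$, for fixed bond strengths $J>J'>0$. Theorem 1 therefore applies for all small enough $\beta$, and Theorem 2 for all large enough $\beta$.

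## 3 Background on sampling

### 3.1 The local chain

A step of $\mathcal M$ from $\sigma$ draws a site $v\in V$, a spin $s\in\{-1,0,1\}$ and a number $R\in[0,1]$, uniformly and independently. Let $\sigma'$ be $\sigma$ with the spin at $v$ set to $s$. The chain moves to $\sigma'$ if $s\,\sigma_v\ne-1$ and $R\le\pi(\sigma')/\pi(\sigma)$, and otherwise stays at $\sigma$. In particular, no step exchanges an **A** tile directly for a **B** tile. This Metropolis chain is ergodic and reversible with respect to $\pi$.

### 3.2 Mixing times

Let $P$ be the transition matrix of $\mathcal M$. The *mixing time* $\tau(\epsilon)$ is the least $t$ such that

$$|P^{t'}(\sigma,S)-\pi(S)|\le\epsilon\qquad\text{for all } \sigma\in\Omega,\ S\subseteq\Omega,\ t'\ge t.$$

As is customary, a lower bound on the mixing time refers to a fixed $\epsilon<1/2$, such as $1/4$.

In Section 4 we use the coupling inequality [11, Chapter 5]. If two copies $X,Y$ of the chain, started from any two states, can be coupled so that $\Pr(X_t\ne Y_t)\le\epsilon$, then $\tau(\epsilon)\le t$.

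## 4 Fast convergence at high temperature

The precise form of Theorem 1 is as follows. The coupling is that of [5]. We measure its progress by Hamming distance, for all pairs of states at once.

**Theorem 3.** *If $1\le\mu<\lambda\le8/7$, then $\tau(\epsilon)\le\lceil 36n^2\ln(n^2/\epsilon)\rceil$ for $0<\epsilon<1$.*

*Proof.* Update two copies with the same $(v,s,R)$, and let $D_t$ be the number of sites at which they disagree. Proposals to fill an empty site are always accepted. A proposal to empty an occupied site is accepted with probability equal to a product of four numbers in $[1/\lambda,1]$, one for each neighbor.

If the copies disagree at $v$, they agree afterwards whenever $s=0$ and $R\le\lambda^{-4}$. If they agree at $v$ and disagree at $k$ of its neighbors, a new disagreement requires that $v$ is occupied, $s=0$, and $R$ lies between the two products. These products differ by at most $k(1-1/\lambda)$, and the values of $k$ sum over all sites to at most $4D_t$. Hence

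$$
\mathbb E[D_{t+1}]\le\Big(1-\frac{\lambda^{-4}-4(1-1/\lambda)}{3n^2}\Big)\mathbb E[D_t]\le\Big(1-\frac1{36n^2}\Big)\mathbb E[D_t],
$$

since $(7/8)^4-1/2>1/12$. Thus $\Pr(X_t\ne Y_t)\le n^2e^{-t/(36n^2)}$. ∎

Theorem 6 of [5] is printed with the bound $O(n^2\ln(1/\epsilon))$, but the extra $\ln n$ is necessary. Hayes and Sinclair [10, Theorem 1.1] show that every ergodic, reversible, local single-site dynamics on a bounded-degree graph with $N$ sites, each able to take at least two values, has $\tau(1/(2e))=\Omega(N\log N)$.

## 5 Slow convergence at low temperature

Put

$$\kappa=\frac{2\lambda+2\mu+5}{9},\qquad \rho=\frac{3\mu}{\kappa}=\frac{27\mu}{2\lambda+2\mu+5}.$$

The number $\kappa$ is the average weight of an edge over the nine possible pairs of spins.

**Theorem 4.** *If $1\le\mu<\lambda$, $n\ge3$ and $0<\epsilon<1/2$, then*

$$\tau(\epsilon)\ \ge\ \frac{1/2-\epsilon}{n\rho^{\,n}}-1 .$$

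Theorem 2 follows, because $\rho<1$ when $\lambda/\mu\ge12.5$, and $\rho<27/58<1/2$ when $\lambda/\mu>28$.

Call an edge $uv$ *good* if $\sigma_u\sigma_v=1$, and *bad* otherwise. We begin with the estimate that replaces the Peierls map.

**Lemma 1.** *For every $K\subseteq E$, we have $\pi(\text{all edges of }K\text{ are bad})\le(\mu/\kappa)^{|K|}$.*

*Proof.* The weight of an edge $e=uv$ is a polynomial in the spins with nonnegative coefficients:

$$
w_e=1+a\,\sigma_u^2\sigma_v^2+b\,\sigma_u\sigma_v,\qquad a=\frac{\lambda+\mu}2-1,\quad b=\frac{\lambda-\mu}2. \tag{1}
$$

Let $\langle\cdot\rangle$ denote the *uniform* average over $\Omega$, under which the spins are independent. The average $\langle\sigma_v^k\rangle$ equals $1$, $0$ or $2/3$ according as $k$ is zero, odd, or positive and even. So every monomial has nonnegative average, and multiplying a monomial by the square of a spin retains at least $2/3$ of its average. For a monomial $f$, equation (1) therefore gives

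$$
\langle w_e f\rangle\ \ge\ \Big(1+\frac{4a}9\Big)\langle f\rangle\ =\ \kappa\,\langle f\rangle. \tag{2}
$$

By linearity, (2) holds for every polynomial $f$ with nonnegative coefficients, and in particular for every product of edge weights. Applying it once for each edge of $K$ gives

$$\Big\langle\prod_{e\in E}w_e\Big\rangle\ \ge\ \kappa^{|K|}\Big\langle\prod_{e\in E\setminus K}w_e\Big\rangle .$$

A bad edge has weight at most $\mu$, so

$$
\pi(\text{all edges of }K\text{ are bad})\ \le\ \frac{\mu^{|K|}\big\langle\prod_{e\in E\setminus K}w_e\big\rangle}{\big\langle\prod_{e\in E}w_e\big\rangle}\ \le\ \Big(\frac\mu\kappa\Big)^{|K|}. \qquad ∎
$$

To define the cut, we look only at the *square*, the planar $n\times n$ grid formed by the edges that do not wrap around the torus. The measure remains that of the torus. A *horizontal crossing* is a path of good edges in the square from the first column to the last. A *vertical crossing* is such a path from the top row to the bottom row. All sites on a crossing hold the same tile.

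Let $\Omega_{\mathbf A}$ consist of the configurations with both a horizontal and a vertical crossing by **A** tiles. Define $\Omega_{\mathbf B}$ in the same way, and let $\Omega_{\mathbf F}$ contain all other configurations.

**Lemma 2.** *A configuration with crossings in both directions lies in $\Omega_{\mathbf A}\cup\Omega_{\mathbf B}$. If $\sigma\in\Omega_{\mathbf A}$ and $\sigma'\in\Omega_{\mathbf B}$, then $\sigma_v=1$ and $\sigma'_v=-1$ at some site $v$. Hence the two sets are disjoint, and no step of $\mathcal M$ leads from one to the other.*

*Proof.* By planarity, a left-right path and a top-bottom path in the square share a site. For the first claim, apply this to the two crossings. For the second, apply it to a horizontal crossing of $\sigma$ and a vertical crossing of $\sigma'$. ∎

Next we show that the cut is small. The first half of the proof is the standard duality between crossings and dual paths (see [2, Chapter 3]), included for completeness.

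**Lemma 3.** $\pi(\Omega_{\mathbf F})\le n\rho^{\,n}$.

*Proof.* Suppose $\sigma$ has no horizontal crossing. Let $W$ consist of the first column and all sites joined to it by paths of good edges in the square. Then $W$ misses the last column. Let $C$ be the set of edges of the square with exactly one endpoint in $W$. These edges are bad, and none lies within the first or last column.

Regard each edge of $C$ as linking the two regions it separates. The regions are the unit cells, one region above the square, and one below it. Every cell has an even number of sides in $C$. The top row has an odd number of edges in $C$, since it starts in $W$ and ends outside $W$. The component of the upper region must contain a second region of odd degree, which can only be the lower one. So a simple dual path of bad edges, a fault line, runs from top to bottom.

This path crosses all $n$ rows, so it has at least $n$ edges. There are fewer than $n$ choices for its first edge and at most three for each later one. Applying Lemma 1 to each possible set of first $n$ edges gives

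$$\pi(\text{no horizontal crossing})\le n\,3^{n-1}(\mu/\kappa)^n=n\rho^{\,n}/3 .$$

The same bound holds in the vertical direction. By Lemma 2, every configuration in $\Omega_{\mathbf F}$ lacks a crossing in at least one direction. ∎

*Proof of Theorem 4.* Let $t=\tau(\epsilon)$, and run the chain $X_0,\dots,X_t$ with $X_0$ drawn from $\pi$. Let $H$ be the event that $X_0$ and $X_t$ are both in $\Omega_{\mathbf A}$ or both in $\Omega_{\mathbf B}$.

By Lemma 2, $H$ occurs unless some $X_i$ lies in $\Omega_{\mathbf F}$. Each $X_i$ has distribution $\pi$, so Lemma 3 gives

$$\Pr(H)\ge1-(t+1)\,n\rho^{\,n}.$$

On the other hand, $\pi(\Omega_{\mathbf A})=\pi(\Omega_{\mathbf B})\le1/2$ by symmetry. Conditioning on $X_0$ and using the definition of $\tau(\epsilon)$ gives $\Pr(H)\le1/2+\epsilon$. Hence $(t+1)\,n\rho^{\,n}\ge1/2-\epsilon$. ∎

## 6 Conclusions

The only estimate on the Gibbs distribution in the low-temperature proof is Lemma 1, which involves no geometry. Theorem 4 therefore holds, with the same proof, on any finite simple graph containing the $n\times n$ grid. This includes the square with free boundary.

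The argument also confirms the remark in [5] that allowing direct exchanges of **A** and **B** does not cure the slow mixing. Consider any ergodic chain on the torus that has stationary distribution $\pi$ and changes at most one site per step. If a step leads from $\sigma$ in one of $\Omega_{\mathbf A},\Omega_{\mathbf B}$ to the other, then by Lemma 2, emptying the updated site gives a configuration $\sigma^\circ\in\Omega_{\mathbf F}$. We have $\pi(\sigma)\le\lambda^4\pi(\sigma^\circ)$, and each $\sigma^\circ$ arises from at most $2n^2$ configurations $\sigma$. So in equilibrium each step is of this kind with probability at most $2n^2\lambda^4\pi(\Omega_{\mathbf F})$. Adding these events to the union bound proves Theorem 4 for such chains, with $n\rho^{\,n}$ replaced by $(1+2n^2\lambda^4)\,n\rho^{\,n}$.

We have not tried to optimize the constants $8/7$ and $12.5$, and these arguments do not locate the transition between fast and slow mixing.
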